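\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\hT}{\widehat{\bT}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\obj}{\operatorname{obj}}
\newcommand{\rsel}{r^*_{\operatorname{sel}}}
\newcommand{\rpre}{r^*_{\operatorname{pre}}}

\begin{document}
\title{Exact Variable Selection in Sparse Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lasso and group-lasso penalties are a standard way to select the inputs of a neural network, but it has not been known whether they select the right ones. We prove that they do under an irrepresentable condition. For Gaussian inputs, this is exactly the condition of the linear lasso, and its threshold cannot be raised. The guarantee holds in finite samples and for every global minimizer. It needs no thresholding, no reweighting, and no identifiability or curvature assumptions. For smooth activations, the sample size is logarithmic in the number of inputs, polynomial in the depth, and independent of the widths. For ReLU, we cover shallow networks of any width, and deep networks that have fewer parameters than samples (up to depth and logarithmic factors) once the irrelevant inputs are discounted. The main tool is an effective noise that is adapted to selection.
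\end{abstract}

\begin{IEEEkeywords}
Variable Selection, Group Lasso, Irrepresentable Condition, Effective Noise
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} scientific applications of neural networks ask which inputs matter. The usual answer is to penalize the first layer with a lasso or group-lasso term and to report the inputs that keep a nonzero weight \cite{Scardapane,Feng}; see also \cite{LassoNet}. In linear regression, this practice has a well-known justification: the lasso recovers the relevant inputs exactly under an irrepresentable condition, even when there are many more inputs than samples \cite{Meinshausen,Zhao,Wainwright}. Simulations with lasso-type penalties indicate that networks behave similarly \cite{Ma}.

A corresponding theory has been missing. The proofs for the linear lasso rely on convexity and on inverting a Gram matrix, whereas networks have nonconvex objectives, singular Hessians, and unidentifiable parameters. Existing results get around these obstacles in one of two ways. The first is to weaken the conclusion: Feng and Simon \cite{Feng} show, under identifiability and curvature conditions, that the weights of irrelevant inputs become small, but not that they vanish. The second is to change the estimator. Dinh and Ho \cite{Dinh} prove selection consistency for a two-stage adaptive group lasso in a fixed analytic network with a fixed number of inputs, and they suggest that the plain group lasso may be inefficient for selection. Other guarantees concern $\ell_0$-constraints \cite{Chen} or Bayesian procedures \cite{Sun}, again under curvature or identifiability conditions. To our knowledge, it has remained open whether the plain lasso or group lasso selects the inputs of a deep network exactly.

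We answer this question by building on Lederer's prediction theory for sparse deep learning \cite{Lederer}, which refines \cite{Taheri}. That theory normalizes the inner layers, so that the outer layer carries the scale of the network. All randomness then enters through one number, the \emph{effective noise}, which is the largest gain that a network can extract from the noise per unit of penalty. The argument only compares values of the objective function, so it is unaffected by nonconvexity and unidentifiability. Selection is not treated in \cite{Lederer}. We show that it has its own effective noise, obtained by comparing each network with a copy in which the irrelevant inputs are simulated from the relevant ones.

For smooth activations, bounded data, and a target network of bounded norm, we obtain exact selection for all tuning parameters $r$ with
\begin{equation*}
\frac{l^2\sqrt{n\log[2nd]}}{1-\gamma}\ \lesssim\ r\ \lesssim\ n\delta\,.
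\end{equation*}
Here $n$ is the number of samples, $d$ the number of inputs, $l$ the number of hidden layers, $\gamma<1$ the irrepresentability constant, and $\delta$ the signal strength of the weakest relevant input. The widths do not appear. Gaussian data cost additional logarithmic factors.

\emph{Outline of the paper~~}
Section~\ref{sec:frame} sets up the model and the estimators. Section~\ref{sec:guar} states the selection guarantees. Section~\ref{sec:sharp} shows that the threshold $\gamma=1$ is sharp. Section~\ref{sec:disc} compares the results with earlier work and lists their limitations. The proofs are in the Appendix.

\section{Input-Sparse Deep Learning}\label{sec:frame}

We observe $n\geq3$ independent copies $(y_i,x_i)$ of a pair $(y,x)\in\R\times\R^d$ with
\begin{equation*}
y=g_*[x]+u\,,
\end{equation*}
where the noise $u$ is centered and independent of $x$. The function $g_*$ depends only on $x_S$, the coordinates in an unknown, nonempty set $S\subset\{1,\dots,d\}$. It need not be a network. We call the inputs in $S$ relevant and those in $S^c$ irrelevant, and we relate them as follows.

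\begin{condition}[Irrepresentability]\label{cond}
It holds that $x_{S^c}=\Gamma x_S+\xi$ for a random matrix $\Gamma$ and a random vector $\xi$ such that $(\Gamma,\xi)$ is independent of $(x_S,u)$. The rows of $\Gamma$ satisfy $\|\Gamma_j\|_1\leq1$ and
\begin{equation*}
\gamma:=\max_{j\in S^c}E\|\Gamma_j\|_1<1\,.
\end{equation*}
\end{condition}

If $x$ is Gaussian with covariance matrix $\Sigma$ and $\Sigma_{SS}$ is invertible, the decomposition holds with $\Gamma=\Sigma_{S^cS}\Sigma_{SS}^{-1}$, and $\gamma<1$ is the classical condition for the linear lasso \cite{Wainwright}. If $x_{S^c}$ is independent of $x_S$, the condition holds with $\gamma=0$, whatever the dependence within the two groups. Random matrices $\Gamma$ accommodate discrete inputs. For example, each irrelevant input may copy a relevant one with probability $\gamma$ and be drawn independently of $x_S$ otherwise.

We fit networks
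\begin{equation*}
g_{\bT}[x]:=\Theta^l f\bigl[\Theta^{l-1}\cdots f[\Theta^0x+b^0]\cdots+b^{l-1}\bigr]+b^l
\end{equation*}
with $l\geq1$ hidden layers of widths $p^1,\dots,p^l$. The parameter $\bT$ collects all weights and biases. The activation $f$ acts coordinatewise and is either ReLU or \emph{smooth}. By smooth, we mean that $f$ is twice continuously differentiable, $|f'|\leq1$, and $f'$ and $f''$ have total variation at most $c_f\in[1,\infty)$. Examples are tanh, the logistic function, softplus, and suitably scaled GELU.

For $q\in\{1,2\}$, let $\|A\|_{q,1}$ be the sum of the $\ell_q$-norms of the columns of a matrix $A$. This is the lasso norm for $q=1$ and the group-lasso norm for $q=2$. Let $\|A\|_{\operatorname{row}}$ be the largest $\ell_1$-norm of a row, so that $\|A\|_{\operatorname{row}}\leq\|A\|_{q,1}$. The parameter space $\cM$ is specified as follows:
\begin{itemize}
\item $\Theta^0$ ranges over the unit ball of $\|\cdot\|_{\operatorname{row}}$ or over the unit ball of $\|\cdot\|_{q,1}$;
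\item $(\Theta^1,\dots,\Theta^{l-1})$ ranges over an arbitrary nonempty set on which $\max_j\|\Theta^j\|_{\operatorname{row}}\leq1$;
\item $\Theta^l$ and all biases are unrestricted.
\end{itemize}

Our first estimator is any minimizer over $\cM$ of
\begin{equation}\label{est1}
\obj[\bT]:=L[\bT]+r\bigl(\|\Theta^l\|_1+\|\Theta^0\|_{q,1}\bigr)\,,\qquad L[\bT]:=\sum_{i=1}^n\bigl(y_i-g_{\bT}[x_i]\bigr)^2\,,
\end{equation}
where $r>0$. Our second estimator is for ReLU networks with the constraint $\|\Theta^0\|_{q,1}\leq1$. It is any minimizer over $\cM$ of
\begin{equation}\label{est2}
L[\bT]+r\|\Theta^l\|_1\,.
\end{equation}
When all inner layers range over the unit ball of $\|\cdot\|_{q,1}$, this is the connection-sparse ($q=1$) or node-sparse ($q=2$) estimator of \cite{Lederer} with biases added.

The inputs selected by a parameter, and the weight that it gives to the irrelevant inputs, are
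\begin{equation*}
S[\bT]:=\{k\,:\,\Theta^0_{\bullet k}\neq0\text{ and }\Theta^l\neq0\}\qquad\text{and}\qquad\beta[\bT]:=\sum_{j\in S^c}\|\Theta^0_{\bullet j}\|_q\,,
\end{equation*}
where $\Theta^0_{\bullet k}$ is the $k$th column of $\Theta^0$. Our aim is to show that $S[\hT]=S$ for every minimizer $\hT$.

\section{Statistical Selection Guarantees}\label{sec:guar}

Fix a level $v\in[1,\infty)$, which will serve as a high-probability bound on the data. For $\kappa\in[1,\infty)$, set
\begin{equation*}
\cM[\kappa]:=\bigl\{\bT\in\cM\,:\,\|\Theta^l\|_1\leq\kappa,\ |g_{\bT}[0]|\leq2\kappa v\bigr\}\,.
\end{equation*}
The estimators are not constrained to these sets; we will prove that they fall into one of them.

Our starting point is that a network can simulate its irrelevant inputs. Write $\Theta^0=(A,B)$, where $A$ contains the columns in $S$ and $B$ those in $S^c$. Let $(\Gamma',\xi')$ be a copy of $(\Gamma,\xi\mathbf{1}\{\|\xi\|_\infty\leq v\})$ that is independent of the data, and let $E'$ be the expectation over this copy. The \emph{substitute} $\bT'$ of $\bT$ has first-layer weights $(A+B\Gamma',0)$ and first-layer bias $b^0+B\xi'$, and it agrees with $\bT$ otherwise. Then
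\begin{equation}\label{subst}
g_{\bT'}[x]=g_{\bT}\bigl[(x_S,\Gamma'x_S+\xi')\bigr]\,.
\end{equation}
The substitute has the same architecture and uses no irrelevant input. Apart from the truncation, it has on average the same population risk as the original network. Its first-layer norm, however, is smaller by at least $(1-\gamma)\beta[\bT]$ on average. Irrelevant inputs can therefore pay off only through fluctuations of the sample, which we measure by
\begin{equation}\label{rsel}
\rsel[\kappa]:=\sup_{\substack{\bT\in\cM[\kappa]\\ \|\Theta^l\|_1\beta[\bT]>0}}\frac{\bigl(E'L[\bT']-L[\bT]\bigr)_+}{\|\Theta^l\|_1\,\beta[\bT]}\,.
\end{equation}
We call this quantity the \emph{effective noise for selection}. Its counterpart for prediction is the effective noise of \cite{Lederer}, adjusted for the biases:
\begin{equation*}
\rpre:=2\sup_{\bT\in\cM,\,\Theta^l\neq0}\biggl|\sum_{i=1}^nu_i\frac{g_{\bT}[x_i]-g_{\bT}[0]}{\|\Theta^l\|_1}\biggr|+2v\biggl|\sum_{i=1}^nu_i\biggr|\,.
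\end{equation*}

\begin{theorem}[General Selection Guarantee]\label{general}
Assume Condition~\ref{cond}. If $r(1-\gamma)>\kappa\rsel[\kappa]$, then every minimizer $\hT$ of \eqref{est1} or \eqref{est2} that lies in $\cM[\kappa]$ satisfies $S[\hT]\subset S$. Moreover, every $\bT\in\cM[\kappa]$ satisfies
\begin{equation}\label{approx}
\bigl(r(1-\gamma)-\kappa\rsel[\kappa]\bigr)\beta[\bT]\leq\obj[\bT]-\inf_{\cM}\obj\,.
\end{equation}
\end{theorem}

\noindent
The division by $\beta[\bT]$ in \eqref{rsel} is what produces exact zeros. It also makes $\rsel[\kappa]$ harder to bound than $\rpre$: since $\beta[\bT]$ can be arbitrarily small, we have to control difference quotients of networks, uniformly in the step size. The outcome involves the dimension factor
\begin{equation*}
D:=\begin{cases}l^4\log[2nd]&\text{for smooth activations},\\[1mm] \bigl(l\,\overline p_S\log[2\overline p_S]+p^1\log[2d]\bigr)(\log n)^3&\text{for ReLU},\end{cases}
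\end{equation*}
where $\overline p_S$ is the number of parameters that remain when the irrelevant inputs are deleted. For ReLU with $l=1$, we evaluate this formula at $p^1=1$ and $\overline p_S=|S|+3$, whatever the actual width. We choose $v$ such that
\begin{equation}\label{tails}
Eu^2\leq v^2\qquad\text{and}\qquad P\bigl\{\max\{|y|,|u|,\|x\|_\infty,\|\xi\|_\infty\}>v\bigr\}\leq n^{-2}\,.
\end{equation}
A constant $v$ works for bounded data, and a multiple of $\sqrt{\log[2nd]}$ works for subgaussian data.

\begin{proposition}[Size of the Effective Noises]\label{noises}
Assume Condition~\ref{cond} and \eqref{tails}, and fix $\kappa\geq1$. There is a constant $c$ that depends only on the activation such that, with probability at least $1-3/n$, all $|y_i|$, $|u_i|$, $\|x_i\|_\infty$, and $\|\xi_i\|_\infty$ are at most $v$, and
\begin{equation*}
\rpre\leq cv^3\sqrt{nD}\qquad\text{and}\qquad\rsel[\kappa]\leq c\kappa v^3\sqrt{nD}\,.
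\end{equation*}
\end{proposition}

To rule out missed inputs, we need each relevant input to carry some signal. We measure this by
\begin{equation*}
\delta:=\min_{k\in S}\ \inf_h\ E\min\bigl\{\bigl(g_*[x]-h[x_{S\setminus\{k\}}]\bigr)^2,1\bigr\}\,,
\end{equation*}
where the infimum is over all measurable functions. This number involves neither the network nor the irrelevant inputs. It is positive unless $g_*$ is almost surely a function of a proper subset of $x_S$. In particular, inputs that act only through interactions are covered. Our main result is the following.

\begin{theorem}[Exact Selection]\label{main}
Assume Condition~\ref{cond} and \eqref{tails}. Fix $\kappa\geq1$ and a parameter $\bT_\circ\in\cM[\kappa]$ with $\|\Theta_\circ^0\|_{q,1}\leq\kappa$. There is a constant $C$ that depends only on the activation such that, if
\begin{equation}\label{tuning}
r\geq\frac{C\kappa^2v^3\sqrt{nD}}{1-\gamma}\,,
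\end{equation}
then with probability at least
\begin{equation*}
1-\frac4n-\frac{n\,E\bigl(g_*[x]-g_{\bT_\circ}[x]\bigr)^2}{r\kappa}\,,
\end{equation*}
every minimizer $\hT$ of \eqref{est1} or \eqref{est2} satisfies $S[\hT]\subset S$. If also $r<n\delta/(5\kappa)$, then $S[\hT]=S$ on the same event.
\end{theorem}

\noindent
The last term in the probability vanishes if $g_*=g_{\bT_\circ}$. The range of tuning parameters is nonempty once
\begin{equation*}
n\gtrsim\frac{\kappa^6v^6D}{(1-\gamma)^2\delta^2}\,.
\end{equation*}

For smooth activations, this requirement is free of the widths, and $|S|$ enters only through $\kappa$ and $\delta$. For bounded data and fixed $l,\kappa,\gamma,\delta$, it reads $n\gtrsim\log d$, which is the dependence on $d$ familiar from linear regression \cite{Wainwright}. For ReLU, the dependence on $d$ is again logarithmic. Shallow ReLU networks can be arbitrarily wide, while deep ones need $l\,\overline p_S\ll n$ up to logarithmic factors.

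The theorem also yields consistency for targets that are not networks. We write $a_n\ll b_n$ for $a_n/b_n\to0$.

\begin{corollary}[Gaussian Inputs]\label{gauss}
Fix $g_*$ and the distribution of $(x_S,u)$, with $y$ and $u$ subgaussian and $\delta>0$. Let $x$ be centered Gaussian with variances at most one and $\Sigma_{SS}$ invertible. The dimension $d$, the covariance matrix, and the architecture may vary with $n$, subject to $\limsup\gamma<1$. In each of the following cases, all minimizers select exactly $S$ with probability tending to one.
\begin{enumerate}
\item For a fixed $\kappa$, it holds that $g_*=g_{\bT_\circ}$ with $\bT_\circ$ as in Theorem~\ref{main}, and $(\log[2nd])^{3/2}\sqrt{nD}\ll r\ll n$.
\item For every $\eta>0$, there is a fixed $\kappa$ such that, for all large $n$, some $\bT_\circ$ as in Theorem~\ref{main} satisfies $E(g_*[x]-g_{\bT_\circ}[x])^2\leq\eta$; and $n^{5/6}(\log[2nd])^{1/2}D^{1/6}\ll r\ll n$.
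\end{enumerate}
\end{corollary}

\noindent
The approximation property in the second case holds for every square-integrable $g_*$ if $f$ is ReLU, only the row constraints are imposed, and all widths tend to infinity. Indeed, shallow ReLU networks are dense in $L^2$ (apply \cite{Hornik} to a difference of two ReLUs), their rows can be normalized by homogeneity, and the remaining layers can be identity matrices. No smoothness of $g_*$ is needed.

\section{Sharpness of the Irrepresentable Condition}\label{sec:sharp}

An irrepresentable condition is essentially necessary for the linear lasso \cite{Zhao,Wainwright}. One might hope that nonlinearity makes it dispensable, but selection already fails for a single tanh node.

\begin{proposition}[Failure Above the Threshold]\label{sharp}
Fix a centered Gaussian distribution of $x$ with invertible covariance matrix and a set $S$ such that some row of $\Gamma=\Sigma_{S^cS}\Sigma_{SS}^{-1}$ has $\|\Gamma_j\|_1>1$. Let $u$ be Gaussian, $f=\tanh$, and $l=p^1=1$. Then there is a target $g_*=g_{\bT_\circ}$ with $\bT_\circ\in\cM[1]$ and $\delta>0$ such that, whenever $\sqrt n(\log n)^2\ll r\ll n$,
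\begin{equation*}
\limsup_{n\to\infty}P\bigl\{\text{some minimizer $\hT$ of \eqref{est1} has }S[\hT]=S\bigr\}\leq\frac12\,.
\end{equation*}
\end{proposition}

\noindent
This is the range of tuning parameters in the first case of Corollary~\ref{gauss}. Hence, apart from the boundary $\gamma=1$, the classical condition characterizes the nondegenerate Gaussian designs for which that guarantee holds across architectures and targets.

\section{Discussion}\label{sec:disc}

We have shown that a single lasso or group-lasso fit selects the inputs of a deep network exactly, under the design condition of linear regression. Table~\ref{tab} places this result among the earlier guarantees for networks.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
&Exact selection&Plain (group) lasso&$d\gg n$&No identifiability or curvature condition\\
\midrule
Feng and Simon \cite{Feng}&&\checkmark&\checkmark&\\
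Dinh and Ho \cite{Dinh}&\checkmark&&&\checkmark\\
Chen et al.~\cite{Chen}, Sun et al.~\cite{Sun}&\checkmark&&\checkmark&\\
Theorem~\ref{main}&\checkmark&\checkmark&\checkmark&\checkmark\\
\bottomrule
\end{tabular}
\caption{Guarantees for input selection in networks. The earlier results do not assume Condition~\ref{cond}.}\label{tab}
\end{table}

Several ingredients have precedents. The normalization of the inner layers and the use of an effective noise are from \cite{Lederer,Taheri}. Regressing the irrelevant inputs on the relevant ones is central to Wainwright's analysis of the lasso \cite{Wainwright}, and the symmetry argument behind Proposition~\ref{sharp} follows his. Resampling inputs from their conditional distribution underlies conditional randomization tests \cite{Candes}. For kernel methods, the exact removal of independent noise variables by a nonconvex objective was shown in \cite{Jordan}. Our complexity bounds use the peeling argument of \cite{Golowich} and, as \cite{Foster} does for gradients, vector contraction. What we add is the observation that one draw of the resampled inputs can be absorbed into the first layer at a lower penalty, together with bounds on the resulting fluctuations that are proportional to the penalty saved.

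Three limitations remain. First, exact zeros are guaranteed for global minimizers. Inequality~\eqref{approx} covers approximate minimizers, and hence also settings in which the infimum is not attained, but we say nothing about arbitrary stationary points. Second, we do not know whether the restriction on the size of deep ReLU networks is necessary. Third, Condition~\ref{cond} asks for independence, which follows from uncorrelatedness for Gaussian inputs but not in general. In particular, we do not cover irrelevant inputs that depend on the relevant ones in an arbitrary nonlinear way.

\appendix

We first collect standard tools and prove a complexity bound. We then prove the results of the main text in order. The letter $c$ denotes constants that depend only on the activation and may change from line to line.

\subsection{Standard Tools}

For a class $\cF$ and points $z_1,\dots,z_n$, let $\Rad[\cF]:=E\sup_{F\in\cF}|\sum_i\varepsilon_iF[z_i]|$, where the $\varepsilon_i$ are independent random signs. This quantity does not change when $\cF$ is replaced by its absolutely convex hull.

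\emph{(T1) Contraction} \cite[Theorem~4.12 and Display~(4.20)]{Ledoux}. Let $\phi_i$ be $1$-Lipschitz with $\phi_i[0]=0$. For every convex, increasing $G$,
\begin{equation*}
EG\Bigl[\sup_F\sum_i\varepsilon_i\phi_i\bigl[F[z_i]\bigr]\Bigr]\leq EG\Bigl[\sup_F\sum_i\varepsilon_iF[z_i]\Bigr]\,.
\end{equation*}
Moreover, composition with the $\phi_i$ increases $\Rad$ by a factor of at most two. Since $ab=((a+b)^2-(a-b)^2)/4$, classes $\cF_1,\cF_2$ that are bounded by $M_1,M_2$ satisfy
\begin{equation}\label{product}
\Rad[\cF_1\cdot\cF_2]\leq4\bigl(M_2\Rad[\cF_1]+M_1\Rad[\cF_2]\bigr)\,.
\end{equation}

\emph{(T2) Vector contraction} \cite{Maurer}. If $\Pi:[-1,1]^m\to\R$ is $K$-Lipschitz in the Euclidean norm and $\cF_1,\dots,\cF_m$ are bounded by one, then
\begin{equation*}
E\sup_{F_j\in\cF_j}\sum_i\varepsilon_i\Pi\bigl[F_1[z_i],\dots,F_m[z_i]\bigr]\leq\sqrt2K\sum_j\Rad[\cF_j]\,.
\end{equation*}

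\emph{(T3) Symmetrization and bounded differences} \cite{Boucheron}. If $z_1,\dots,z_n$ are independent, not necessarily identically distributed, and $\cF$ is bounded by $M$, then with probability at least $1-1/n$,
\begin{equation*}
\sup_F\Bigl|\sum_i\bigl(F[z_i]-EF[z_i]\bigr)\Bigr|\leq2E\Rad[\cF]+M\sqrt{2n\log n}\,.
\end{equation*}

\emph{(T4) Chaining} \cite{Boucheron}. If $\cF$ is bounded by $M$ and has, for each $t\in[1/n,1]$, an $Mt$-cover of size $N[t]$ in the maximum norm on the points, then
\begin{equation*}
\Rad[\cF]\leq cM+cM\sqrt n\int_{1/n}^1\sqrt{\log[2N[t]]}\,dt\,.
\end{equation*}

\emph{(T5) Combinatorial dimensions.} The signs of ReLU networks with $W$ parameters and $l$ hidden layers, skip connections allowed, have VC dimension at most $cWl\log[2W]$ \cite{BHLM}. A class of pseudo-dimension $V$ with values in an interval of length $M$ has a $t$-cover of size at most $(1+nM/t)^V$ in the maximum norm on any $n$ points \cite[Theorem~12.2]{Anthony}.

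\subsection{Complexity of Difference Quotients}

The normalization of the inner layers gives
\begin{equation}\label{lip}
\bigl|g_{\bT}[x]-g_{\bT}[\tilde x]\bigr|\leq\|\Theta^l\|_1\|\Theta^0(x-\tilde x)\|_\infty\leq\|\Theta^l\|_1\|x-\tilde x\|_\infty\,.
\end{equation}
Write $x^t:=(x_S,tx_{S^c})$, and define
\begin{equation*}
\cN:=\biggl\{x\mapsto\frac{g_{\bT}[x]-g_{\bT}[0]}{\|\Theta^l\|_1}\biggr\}\,,\qquad\cD:=\biggl\{x\mapsto\frac{g_{\bT}[x]-g_{\bT}[x^0]}{\|\Theta^l\|_1\beta[\bT]}\biggr\}\,,
\end{equation*}
where $\bT$ runs over the parameters in $\cM$ with a nonzero denominator. By \eqref{lip} and $\|B\|_{\operatorname{row}}\leq\beta[\bT]$, the functions in both classes are bounded by $\|x\|_\infty$.

\begin{lemma}[Complexity Bound]\label{complexity}
On any $n$ points in $[-2v,2v]^d$, both $\Rad[\cN]$ and $\Rad[\cD]$ are at most $cv^2\sqrt{nD}$.
\end{lemma}

\begin{proof}[Proof for smooth activations]
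We may assume $l\leq n$, since the trivial bound $2vn$ suffices otherwise.

\emph{Step 1: biases.} For $a\in\R$, define on $[-2v,2v]$ the functions
\begin{equation*}
\phi_a[t]:=f[a+t]-f[a]\qquad\text{and}\qquad\psi_a[t]:=\bigl(f'[a+t]-f'[a]\bigr)/c_f\,,
\end{equation*}
and let $\Phi$ be the set of all of them. Since $f''$ is integrable and has total variation at most $c_f$, we have $|f''|\leq c_f$. All members of $\Phi$ are therefore $1$-Lipschitz, and they vanish at zero.

Uniformly in $t$, the derivative $|\partial_a\phi_a[t]|$ is at most the variation of $f'$ on $[a-2v,a+2v]$. Integrating over $a$ shows that the curve $a\mapsto\phi_a$ has length at most $4vc_f$ in the supremum norm. In the same way, $a\mapsto\psi_a$ has length at most $4v$. Thus, $\Phi$ contains a $(v/n)$-net $\widetilde\Phi$ with at most $cn$ elements.

\emph{Step 2: nodes.} Let $\cZ_1:=\{x\mapsto w^\top x:\|w\|_1\leq1\}$, and let $\cZ_{j+1}$ be the absolutely convex hull of $\{\phi\circ Z:\phi\in\Phi,Z\in\cZ_j\}$. Define $\widetilde\cZ_j$ in the same way from $\widetilde\Phi$. All of these classes are symmetric and bounded by $2v$ on $[-2v,2v]^d$. By induction, each member of $\cZ_{j+1}$ is uniformly within $jv/n$ of a member of $\widetilde\cZ_{j+1}$.

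Put $R_j:=\sup_{Z\in\widetilde\cZ_j}\sum_i\varepsilon_iZ[z_i]$. As in \cite{Golowich}, we bound the maximum over $\pm\widetilde\Phi$ by a sum and apply (T1) to each term. For $\lambda>0$, this gives
\begin{equation*}
Ee^{\lambda R_{j+1}}\leq2|\widetilde\Phi|\,Ee^{\lambda R_j}\,,\qquad\text{while}\qquad Ee^{\lambda R_1}\leq2d\,e^{2\lambda^2v^2n}\,.
\end{equation*}
Jensen's inequality and the best choice of $\lambda$ yield, for all $j\leq l+1$,
\begin{equation}\label{nodes}
\Rad[\cZ_j]\leq2v\sqrt{2n\bigl(l\log[2|\widetilde\Phi|]+\log[2d]\bigr)}+lv\leq cv\sqrt{nl\log[2nd]}\,.
\end{equation}

Let $Z^j_k[x]$ be the argument of the activation at node $k$ of hidden layer $j$. Induction over the layers, with $a=Z^j_k[0]$, shows that $Z^j_k-Z^j_k[0]\in\cZ_j$ and that $\cN\subset\cZ_{l+1}$. This proves the claim for $\cN$.

\emph{Step 3: paths.} The chain rule gives
\begin{equation*}
g_{\bT}[x]-g_{\bT}[x^0]=\int_0^1\sum_{k_0\in S^c}\sum_{k_1,\dots,k_l}\Theta^l_{k_l}\Theta^{l-1}_{k_lk_{l-1}}\cdots\Theta^0_{k_1k_0}\ x_{k_0}\prod_{j=1}^lf'\bigl[Z^j_{k_j}[x^t]\bigr]\,dt\,.
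\end{equation*}
Summing over $k_0,k_1,\dots,k_l$ in this order shows that the absolute values of the weight products add up to at most $\|\Theta^l\|_1\beta[\bT]$. Hence,
\begin{equation*}
\Rad[\cD]\leq2v\sup_{t\in[0,1]}\Rad[\cF_0\cdot\cF_1^t\cdots\cF_l^t]\,,
\end{equation*}
where $\cF_0:=\{x\mapsto\pm x_k/(2v):k\leq d\}$ and $\cF^t_j:=\{x\mapsto f'[a+Z[x^t]]:a\in\R,Z\in\cZ_j\}$. These classes are bounded by one, and their product is symmetric.

We have $\Rad[\cF_0]\leq\sqrt{2n\log[2d]}$. Since $f'[a+Z]=f'[a]+c_f\,\psi_a\circ Z$, inequality~\eqref{nodes} at the points $z_i^t$ gives $\Rad[\cF_j^t]\leq cv\sqrt{nl\log[2nd]}$. The product of $l+1$ numbers in $[-1,1]$ is a $\sqrt{l+1}$-Lipschitz function of them, so (T2) yields
\begin{equation*}
\Rad[\cD]\leq cv\,(l+1)^{3/2}\,v\sqrt{nl\log[2nd]}\leq cv^2\sqrt{nD}\,.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof for ReLU]
Both classes consist of functions of the form
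\begin{equation}\label{form}
x\mapsto\frac{h[Ax_S+\beta Wx]-h[Ax_S]}{\beta}\qquad\text{with}\quad\beta>0,\ \|W\|_{\operatorname{row}}\leq1\,.
\end{equation}
Here $h:\R^{p^1}\to\R$ is the part of the network that follows the multiplication by $\Theta^0$, divided by $\|\Theta^l\|_1$. It is $1$-Lipschitz in the maximum norm. For $\cD$, take $\beta=\beta[\bT]$ and $W=(0,B)/\beta$. For $\cN$, take $A=0$, $\beta=1$, and $W=\Theta^0$. If $l=1$, each function \eqref{form} is an absolutely convex combination of such functions with a single hidden node, so that we may assume $p^1=1$ in this case.

Fix $t\in[1/n,1]$. We first discretize $W$ by Maurey's sampling argument, as in \cite{Lederer}. Each row of $W$ is the mean of a random vector with values in $\{0,\pm e_1,\dots,\pm e_d\}$. Take the average of $N:=\lceil8\log[4n]/t^2\rceil$ independent copies. By Hoeffding's inequality, its inner product with a given point $z_i$ deviates from that of the row by more than $vt$ with probability at most $2e^{-Nt^2/8}\leq1/(2n)$. Some realization is therefore accurate at all $n$ points. Treating each row in this way gives a matrix $\widetilde W$ with $\|\widetilde W\|_{\operatorname{row}}\leq1$ from a fixed set of at most $(2d+1)^{p^1N}$ matrices. Replacing $W$ by $\widetilde W$ changes \eqref{form} by at most $vt$ at each point, whatever the value of $\beta$.

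Now fix $\widetilde W$. The function \eqref{form} exceeds a level $\tau$ if and only if
\begin{equation*}
h[Ax_S+\beta\widetilde Wx]-h[Ax_S]-\beta\tau>0\,.
\end{equation*}
The left-hand side is a ReLU network in the inputs $(x_S,\widetilde Wx,\tau)$ with $l$ hidden layers and at most $2\overline p_S+p^1+1\leq4\overline p_S$ parameters. By (T5), the functions with this $\widetilde W$ have pseudo-dimension $V\leq cl\,\overline p_S\log[2\overline p_S]$. They take values in $[-2v,2v]$ and hence have a $vt$-cover of size $(1+4n^2)^V$.

Together, we have a $2vt$-cover with logarithmic size at most $c(p^1\log[2d]/t^2+V)\log n$. Now (T4) gives the bound $cv\sqrt{nD}$.
\end{proof}

\subsection{Proof of Theorem~\ref{general}}

\begin{proof}
Let $\bT\in\cM[\kappa]$ and $\beta:=\beta[\bT]$. The triangle inequality gives
\begin{equation*}
\|A+B\Gamma'\|_{q,1}\leq\|A\|_{q,1}+\sum_{j\in S^c}\|B_{\bullet j}\|_q\|\Gamma'_j\|_1\,,
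\end{equation*}
and the $k$th row of $A+B\Gamma'$ has $\ell_1$-norm at most $\|A_k\|_1+\sum_j|B_{kj}|\|\Gamma_j'\|_1$. Since $\|\Gamma'_j\|_1\leq1$, neither norm of the first layer increases, so that $\bT'\in\cM$. Taking expectations and using the definition \eqref{rsel}, we find
\begin{equation}\label{two}
E'\|A+B\Gamma'\|_{q,1}\leq\|\Theta^0\|_{q,1}-(1-\gamma)\beta\,,\qquad E'L[\bT']\leq L[\bT]+\rsel[\kappa]\|\Theta^l\|_1\beta\,.
\end{equation}
The second inequality also holds if $\|\Theta^l\|_1\beta=0$, because then $g_{\bT'}=g_{\bT}$. Consequently,
\begin{equation*}
\inf_{\cM}\obj\leq E'\obj[\bT']\leq\obj[\bT]-\bigl(r(1-\gamma)-\kappa\rsel[\kappa]\bigr)\beta\,.
\end{equation*}
This is \eqref{approx}, and it implies $\beta=0$ for minimizers of \eqref{est1}.

For \eqref{est2}, let $a:=\|A+B\Gamma'\|_{q,1}$. If $a>0$, divide the first-layer weights and the biases $b^0,\dots,b^{l-1}$ of $\bT'$ by $a$, and multiply $\Theta^l$ by $a$. By the homogeneity of ReLU, the function is unchanged. If $a=0$, then $g_{\bT'}$ is constant and can be represented with a zero outer layer. In both cases, $\cM$ contains a parameter with objective value $L[\bT']+ra\|\Theta^l\|_1$. By \eqref{two} and $\|\Theta^0\|_{q,1}\leq1$, the $E'$-expectation of this value is at most
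\begin{equation*}
L[\bT]+r\|\Theta^l\|_1-\bigl(r(1-\gamma)-\rsel[\kappa]\bigr)\|\Theta^l\|_1\beta\,.
\end{equation*}
Since $\kappa\geq1$, the factor in parentheses is positive. A minimizer therefore has $\|\Theta^l\|_1\beta=0$, that is, $S[\bT]\subset S$.
\end{proof}

\subsection{Proof of Proposition~\ref{noises}}

\begin{proof}
Let $\mathcal A$ be the event that all $|y_i|$, $|u_i|$, $\|x_i\|_\infty$, and $\|\xi_i\|_\infty$ are at most $v$. By \eqref{tails}, $P\{\mathcal A\}\geq1-1/n$. We show that each of the two bounds fails on $\mathcal A$ with probability at most $1/n$.

\emph{Prediction.} Condition on inputs with $\max_i\|x_i\|_\infty\leq v$. The variables $\bar u_i:=u_i\mathbf 1\{|u_i|\leq v\}$ remain independent and equal $u_i$ on $\mathcal A$. Since $u$ is centered, the Cauchy--Schwarz inequality and \eqref{tails} give $|E\bar u_i|\leq v/n$.

Apply (T3) to the products $\bar u_iF[x_i]$, where $F$ is a member of $\cN$ or the constant $v$. These products are bounded by $v^2$, and their expectations add up to at most $v^2$ in absolute value. By (T1) and Lemma~\ref{complexity}, their complexity is at most $2v(\Rad[\cN]+v\sqrt n)\leq cv^3\sqrt{nD}$. Since $D\geq\log n$, the bound on $\rpre$ follows.

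\emph{Selection.} Condition on values of $(y_i,x_{i,S})_{i\leq n}$ whose entries are bounded by $v$. By Condition~\ref{cond}, the pairs $(\Gamma_i,\xi_i)$ remain independent copies of $(\Gamma,\xi)$. The points
\begin{equation*}
\bar x_i:=\bigl(x_{i,S},\ \Gamma_ix_{i,S}+\xi_i\mathbf 1\{\|\xi_i\|_\infty\leq v\}\bigr)
\end{equation*}
are thus independent, lie in $[-2v,2v]^d$, and equal $x_i$ on $\mathcal A$. For $\bT$ as in \eqref{rsel}, set
\begin{equation*}
F_{\bT}[y,x]:=\frac{(y-g_{\bT}[x])^2-(y-g_{\bT}[x^0])^2}{\|\Theta^l\|_1\beta[\bT]}=\frac{g_{\bT}[x]-g_{\bT}[x^0]}{\|\Theta^l\|_1\beta[\bT]}\cdot\bigl(g_{\bT}[x]+g_{\bT}[x^0]-2y\bigr)\,.
\end{equation*}

By \eqref{subst}, for each $i$, the variable $g_{\bT'}[x_i]$ has the same conditional distribution as $g_{\bT}[\bar x_i]$. The substitute uses one draw for all samples, whereas the $\bar x_i$ use independent draws, but this does not affect the expectation of a sum. Moreover, the terms $(y_i-g_{\bT}[\bar x_i^0])^2$ are fixed by the conditioning. On $\mathcal A$, we therefore have
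\begin{equation}\label{centered}
\frac{E'L[\bT']-L[\bT]}{\|\Theta^l\|_1\beta[\bT]}=\sum_{i=1}^n\bigl(EF_{\bT}[y_i,\bar x_i]-F_{\bT}[y_i,\bar x_i]\bigr)\,,
\end{equation}
where $E$ is the conditional expectation.

The first factor of $F_{\bT}$ belongs to $\cD$ and is bounded by $2v$. By \eqref{lip} and the definition of $\cM[\kappa]$, we have $|g_{\bT}|\leq4\kappa v$ on $[-2v,2v]^d$. The second factor is thus bounded by $10\kappa v$. By Lemma~\ref{complexity} at the points $\bar x_i$ and $\bar x_i^0$, its complexity is at most $6\kappa v\sqrt n+c\kappa v^2\sqrt{nD}$. Inequality~\eqref{product} and Lemma~\ref{complexity} now bound the complexity of $\{F_{\bT}\}$ by $c\kappa v^3\sqrt{nD}$. Applying (T3) with $M=20\kappa v^2$ to \eqref{centered} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
We work on the intersection of three events. The first is the event of Proposition~\ref{noises} with $9\kappa$ in place of $\kappa$. For $C$ large enough, \eqref{tuning} ensures there that
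\begin{equation*}
\rpre\leq r/2\qquad\text{and}\qquad9\kappa\,\rsel[9\kappa]<r(1-\gamma)\,.
\end{equation*}
The second is $\sum_i(g_*[x_i]-g_{\bT_\circ}[x_i])^2\leq r\kappa$. By Markov's inequality, it fails with probability at most $nE(g_*[x]-g_{\bT_\circ}[x])^2/(r\kappa)$.

For the third, let $R[\bT]:=E\min\{(g_*[x]-g_{\bT}[x])^2,1\}$. The maps $t\mapsto\min\{(g_*[x_i]-t)^2,1\}$ are $2$-Lipschitz and bounded by one. By (T1) and Lemma~\ref{complexity}, the truncated losses over $\cM[9\kappa]$ have complexity at most $c\kappa v^2\sqrt{nD}$ if $\max_i\|x_i\|_\infty\leq v$. Otherwise, which has probability at most $1/n$, the complexity is at most $n$. Hence, (T3) and \eqref{tuning} show that with probability at least $1-1/n$,
\begin{equation}\label{risk}
nR[\bT]\leq\sum_{i=1}^n\bigl(g_*[x_i]-g_{\bT}[x_i]\bigr)^2+\frac{r\kappa}2\qquad\text{for all }\bT\in\cM[9\kappa]\,.
\end{equation}

\emph{Step 1: scale of the minimizers.} This step follows the proof of \cite[Theorem~1]{Lederer}. Let $\hT$ be a minimizer, and let $\hat\kappa$ be the $\ell_1$-norm of its outer layer. The residuals sum to zero because $b^l$ is free, so \eqref{lip} gives $|g_{\hT}[0]|\leq(1+\hat\kappa)v$. By the definition of $\rpre$,
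\begin{equation*}
2\Bigl|\sum_iu_ig_{\hT}[x_i]\Bigr|\leq(1+\hat\kappa)\rpre\qquad\text{and}\qquad2\Bigl|\sum_iu_ig_{\bT_\circ}[x_i]\Bigr|\leq2\kappa\rpre\,.
\end{equation*}
In either objective, the penalty of $\hT$ is at least $r\hat\kappa$, and that of $\bT_\circ$ is at most $2r\kappa$. Comparing the two objective values and expanding the squares yields
\begin{equation*}
\sum_i\bigl(g_*[x_i]-g_{\hT}[x_i]\bigr)^2+r\hat\kappa\leq3r\kappa+(1+\hat\kappa+2\kappa)\frac r2\leq\frac{9r\kappa}2+\frac{r\hat\kappa}2\,.
\end{equation*}
Thus, $\hat\kappa\leq9\kappa$ and $\hT\in\cM[9\kappa]$. The same display and \eqref{risk} give
\begin{equation}\label{riskbound}
R[\hT]\leq5r\kappa/n\,.
\end{equation}

\emph{Step 2: no irrelevant input is selected.} Theorem~\ref{general} with $9\kappa$ gives $S[\hT]\subset S$.

\emph{Step 3: no relevant input is missed.} If some $k\in S$ is not selected, then $g_{\hT}$ is a function of $x_{S\setminus\{k\}}$ by Step~2, so that $R[\hT]\geq\delta$. This contradicts \eqref{riskbound} if $r<n\delta/(5\kappa)$.
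\end{proof}

\subsection{Proof of Corollary~\ref{gauss}}

\begin{proof}
The entries of $\xi$ are centered Gaussian with variances at most one. A union bound shows that \eqref{tails} holds with $v$ a constant multiple of $\sqrt{\log[2nd]}$. The first case is now immediate from Theorem~\ref{main}.

In the second case, apply Theorem~\ref{main} with $\kappa:=n\delta/(6r)$, which tends to infinity. Then $r<n\delta/(5\kappa)$, and \eqref{tuning} holds for large $n$ because $r^3\gg n^{5/2}v^3\sqrt D$. For each $\eta>0$, the assumed parameter $\bT_\circ$ is admissible for large $n$, and the failure probability is at most $4/n+6\eta/\delta$. Since $\eta$ is arbitrary, the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{sharp}}

\begin{proof}
Let $a\in\R^S$ have entries $a_k:=\operatorname{sign}[\Gamma_{jk}]/|S|$, with $\operatorname{sign}[0]:=1$, and set $g_*[x]:=\tanh[a^\top x_S]$. This is a network in $\cM[1]$, and $\delta>0$. Since $p^1=1$, all norms on $\Theta^0$ that we have used equal the $\ell_1$-norm.

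\emph{Step 1: signs.} For a unit vector $w\in\R^S$ and an independent copy $\tilde x_S$ of $x_S$, define
\begin{equation*}
x_S^w:=x_S+\Bigl(I-\frac{\Sigma_{SS}ww^\top}{w^\top\Sigma_{SS}w}\Bigr)(\tilde x_S-x_S)\,.
\end{equation*}
This vector has the distribution of $x_S$ and satisfies $w^\top x_S^w=w^\top x_S$. If $g_{\bT}$ is a function of $w^\top x_S$, it therefore holds that
\begin{equation*}
4R[\bT]\geq E\min\bigl\{(\tanh[a^\top x_S]-\tanh[a^\top x_S^w])^2,1\bigr\}\,.
\end{equation*}
The right-hand side is continuous in $w$, and it is positive unless $w$ is parallel to $a$. It is thus bounded away from zero on the compact set of unit vectors whose sign pattern is neither $\operatorname{sign}[a]$ nor $-\operatorname{sign}[a]$.

The derivations of the bound on $\rpre$ and of \eqref{riskbound} did not use Condition~\ref{cond}, and with $\kappa=1$ they only require $r\geq Cv^3\sqrt{nD}$. Hence, with probability tending to one, all minimizers have $R[\hT]\leq5r/n\to0$. On this event and for large $n$, every minimizer with $S[\hT]=S$ has first-layer signs $\pm\operatorname{sign}[a]$ on $S$. It remains to show that a minimizer with this support and these signs exists with probability at most $1/2$.

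\emph{Step 2: a descent direction.} Condition on $(y_i,x_{i,S})_{i\leq n}$. This fixes the set of minimizers of \eqref{est1} under the restriction $\beta[\bT]=0$. If none of them has the stated signs, no unrestricted minimizer of the stated kind exists. Otherwise, fix a restricted minimizer $\bT$ with signs $\sigma\operatorname{sign}[a]$, where $\sigma\in\{\pm1\}$. If any unrestricted minimizer has support $S$, then $\bT$ is an unrestricted minimizer as well.

For small $t>0$, subtract $t\sigma\Gamma_j$ from the weights of the relevant inputs, and give input $j$ the weight $t\sigma$. The norm of the first layer decreases by $t(\|\Gamma_j\|_1-1)$, so the new parameter lies in $\cM$. The argument of the activation at sample $i$ changes by $t\sigma\xi_{ij}$. The right derivative of the objective at $t=0$ is therefore
\begin{equation*}
\sum_{i=1}^nc_i\xi_{ij}-r\bigl(\|\Gamma_j\|_1-1\bigr)\,,
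\end{equation*}
where the numbers $c_i$ are fixed by the conditioning. The sum is conditionally symmetric, so the derivative is negative with conditional probability at least $1/2$. In that case, $\bT$ is not an unrestricted minimizer.
\end{proof}

\end{document}
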